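\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Closure}[1]{\mathit{cl}(#1)}
\newcommand{\Interior}[1]{\mathit{int}(#1)}
\newcommand{\Flow}{\varphi}

\title{A Short Proof of the Robust Converse Theorem\\for Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratschan proved that a robustly safe smooth flow has a barrier certificate if the initial and unsafe sets have disjoint closures and the safe set is bounded. We give a short proof that obtains the certificate as one integral of a bump function along the flow, over a fixed time interval. The proof needs no hitting times, no smoothing, and no converse Lyapunov theorem. For flows that exist for all time, it does not need boundedness either.
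\end{abstract}

\section{Introduction}

A dynamical system is safe if none of its solutions leads from an initial state to an unsafe one. A barrier certificate~\cite{Prajna:04} is a function that witnesses this: its sign distinguishes initial from unsafe states, and solutions cross its zero set transversally, toward the side of the initial states. Ratschan~\cite{Ratschan:18} proved that a smooth flow has such a certificate if its safety survives small perturbations, the initial and unsafe sets have disjoint closures, and the safe set is bounded. In this paper we give a short proof of that theorem. With $\Flow$ denoting the flow, the certificate is
\[ \beta(x)=\int_{-2}^{2} g(\Flow(x,t))\,dt, \]
where $g:\R^n\to[-1,1]$ is any smooth function that equals $1$ on a certain closed set and $-1$ on another one.

The first converse theorems for barrier certificates needed a Slater-type condition~\cite{Prajna:07} or Morse-Smale dynamics~\cite{Wisniewski:16}. The second of these papers brought in robustness, and Ratschan showed that with robustness both restrictions can be dropped. Later, Liu~\cite{Liu:22} derived a variant of Ratschan's theorem from converse Lyapunov theory, and Maghenem and Ghanbarpour~\cite{Maghenem:22} extended the theorem to differential inclusions and unbounded safe sets. Each of these three proofs has a step that produces a smooth function while keeping control of its derivative along solutions. That step is either a smoothing argument or an appeal to a smooth converse Lyapunov theorem.

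The function $\beta$ above is smooth from the outset, and its derivative along solutions is given by the fundamental theorem of calculus. Beyond elementary analysis, we use only the smoothness of the flow and the existence of bump functions.

Several ingredients are borrowed. Starting from a perturbed reach set, whose boundary the unperturbed flow crosses strictly, is Ratschan's idea~\cite{Ratschan:18}. Liu~\cite[Lemma~16]{Liu:22} replaced Ratschan's controllability argument by an explicit interpolation, and our Lemma~\ref{lem:inward} uses a variant of this. Integrating a function over a finite piece of each orbit is a classical device, known from Whitney's construction of local cross-sections~\cite{Whitney:33}. Averaging along orbits is also standard in Conley's theory of Lyapunov functions~\cite{Conley:78,Farber:02}. Our contribution is the choice of the two closed sets, which makes a single such integral a global barrier certificate.

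\section{Problem Definition}

We use the terminology of~\cite{Ratschan:18}. The closure and the interior of a set $X$ are written $\Closure{X}$ and $\Interior{X}$, and $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Smooth means $C^\infty$. All statements and proofs remain valid if it is read as $C^k$ for a fixed $k\geq 1$.

\begin{definition}
A \emph{safety verification problem} $(f,I,U)$ consists of a smooth vector field $f:\R^n\to\R^n$, a set $I\subseteq\R^n$ of \emph{initial states}, and a set $U\subseteq\R^n$ of \emph{unsafe states}.
\end{definition}

\begin{definition}
The vector field $f$ is \emph{complete} if all solutions of $\dot x=f(x)$ exist for all $t\in\R$, and \emph{forward complete} if they exist for all $t\geq 0$. For complete $f$, the \emph{flow} $\Flow(x,t)$ is the value at time $t$ of the solution that is at $x$ at time $0$. For $X\subseteq\R^n$, $T\subseteq\R$, and $t\in\R$, we put
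\[ R^T(X):=\{\Flow(x,s)\mid x\in X,\ s\in T\},\qquad R^t(X):=R^{\{t\}}(X). \]
\end{definition}

Robust safety also takes approximate solutions into account:

\begin{definition}
\label{def:robust}
An \emph{$\varepsilon$-solution} of $f$ is a differentiable function $x:[0,\infty)\to\R^n$ with $\|\dot x(t)-f(x(t))\|\leq\varepsilon$ for all $t$. The problem $(f,I,U)$ is \emph{robustly safe} if, for some $\varepsilon>0$, no $\varepsilon$-solution that starts in $I$ meets $U$. Such an $\varepsilon$ is a \emph{robustness margin}.
\end{definition}

Some authors admit all absolutely continuous approximate solutions. This can only strengthen the assumption of robust safety, so the results below also hold under that convention.

\begin{definition}[Prajna and Jadbabaie~\cite{Prajna:04}, in the form used in~\cite{Ratschan:18}]
A \emph{barrier certificate} of $(f,I,U)$ is a differentiable function $\beta:\R^n\to\R$ such that
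\begin{itemize}
\item $\beta\geq 0$ on $I$,
\item $\beta<0$ on $U$, and
\item $L_f\beta(x):=\nabla\beta(x)^Tf(x)>0$ at every $x$ with $\beta(x)=0$.
\end{itemize}
\end{definition}

A barrier certificate implies safety, because no solution can leave the set where $\beta\geq 0$. Safety alone does not imply the existence of a barrier certificate~\cite{Taly:09}. Starting from robust safety, without restrictions on the structure of the dynamics, the following proofs are available:
\begin{itemize}
\item Ratschan~\cite{Ratschan:18} considers the time at which a solution hits the boundary of a perturbed reach set. He shows that this time is unique and, by a uniform controllability estimate, continuous. He then smooths it using a theorem of Wilson~\cite{Wilson:69}, and extends the result to $\R^n$.
\item Liu~\cite{Liu:22}, whose argument is the shortest earlier one that we know, shows that the closure of the perturbed reach set is uniformly asymptotically stable, and then invokes a smooth converse Lyapunov theorem. He assumes that this closure is disjoint from $\Closure{U}$, and that it is compact or $f$ is globally Lipschitz.
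\item Maghenem and Ghanbarpour~\cite{Maghenem:22} again use a hitting time, which for differential inclusions may be discontinuous, and smooth it by mollification.
\end{itemize}
The last two papers also treat non-smooth dynamics, which we do not consider here. Our main goal is a proof of the following statement:

\begin{theorem}
\label{thm:main}
Let $(f,I,U)$ be a robustly safe safety verification problem with complete $f$ and $\Closure{I}\cap\Closure{U}=\emptyset$. Then $(f,I,U)$ has a smooth barrier certificate.
\end{theorem}

Completeness is a standing convention of~\cite{Ratschan:18}, where the flow is defined for all real times. So Theorem~\ref{thm:main} is the main theorem of that paper, without its assumption that $\R^n\setminus U$ is bounded. That this assumption can be dropped is known from~\cite{Maghenem:22}.

If we keep boundedness, we can drop completeness instead. A \emph{finite $\varepsilon$-solution} is defined like an $\varepsilon$-solution, but on an interval $[0,T]$ with $T>0$.

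\begin{theorem}
\label{thm:incomplete}
Let $(f,I,U)$ be a safety verification problem with bounded $\R^n\setminus U$ and $\Closure{I}\cap\Closure{U}=\emptyset$. Then each of the following conditions implies that it has a smooth barrier certificate:
\begin{itemize}
\item[(a)] For some $\varepsilon>0$, no finite $\varepsilon$-solution leads from $I$ to $U$.
\item[(b)] The problem is robustly safe, and $f$ is forward complete.
\end{itemize}
\end{theorem}

Condition~(a) is the appropriate form of robust safety when solutions can escape to infinity in finite positive time. In that case Definition~\ref{def:robust} may hold vacuously: for example, $f(x)=1+x^2$ has no $\frac12$-solution on $[0,\infty)$.

Section~\ref{sec:preliminaries} collects the background that we need. Section~\ref{sec:converse} contains the proof of Theorem~\ref{thm:main}, Section~\ref{sec:incomplete} deduces Theorem~\ref{thm:incomplete} from it, and Section~\ref{sec:conclusion} has some closing remarks.

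\section{Preliminaries}
\label{sec:preliminaries}

We rely on two textbook facts, the smoothness of flows~\cite[Chapter~9]{Lee:12} and the existence of bump functions~\cite[Chapter~2]{Lee:12}.

\begin{property}
\label{prop:flow}
The flow of a smooth complete vector field is smooth on $\R^n\times\R$ and satisfies $\Flow(\Flow(x,s),t)=\Flow(x,s+t)$. In particular, each map $\Flow(\cdot,t)$ is a diffeomorphism of $\R^n$.
\end{property}

\begin{property}
\label{prop:bump}
For disjoint closed sets $A,B\subseteq\R^n$ there is a smooth function $g:\R^n\to[-1,1]$ that equals $1$ on $A$ and $-1$ on $B$.
\end{property}

The first fact has the following consequence:

\begin{lemma}
\label{lem:closed}
If $f$ is smooth and complete, $X\subseteq\R^n$ is closed, and $T\subseteq\R$ is compact, then $R^T(X)$ is closed.
\end{lemma}

\begin{proof}
Let $y_k=\Flow(x_k,t_k)\to y$ with $x_k\in X$ and $t_k\in T$. Along a subsequence, $t_k\to t\in T$, and so $x_k=\Flow(y_k,-t_k)\to\Flow(y,-t)$. Hence $\Flow(y,-t)\in X$, and $y\in R^T(X)$.
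\end{proof}

\section{Robust Converse Theorem for Complete Vector Fields}
\label{sec:converse}

For this section, fix a problem $(f,I,U)$ as in Theorem~\ref{thm:main} and a robustness margin $\varepsilon$. We start from the states that can be reached from $I$ by a perturbed solution that is unperturbed from then on. That is, let $V$ be the set of all $a\in\R^n$ for which there are an $\varepsilon$-solution $x$ and a time $T\geq 0$ with
\begin{equation}
\label{eq:V}
x(0)\in I\qquad\text{and}\qquad x(T+s)=\Flow(a,s)\quad\text{for all } s\geq 0.
\end{equation}
Let $W:=\R^n\setminus V$. Exact solutions show that $I\subseteq V$, and robust safety gives $U\subseteq W$. The flow moves $V$ strictly into itself, because a small perturbation suffices to pass from one solution to any nearby one:

\begin{lemma}
\label{lem:inward}
If $p\in\Closure{V}$ and $t>0$, then $\Flow(p,t)\in\Interior{V}$.
\end{lemma}

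\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ with $\chi(s)=0$ for $s\leq t/2$ and $\chi(s)=1$ for $s\geq t$. Let $D$ be the open ball of radius $r\in(0,1]$ around $p$. For $a,b\in D$, put
\[ z(s):=a+\chi(s)(b-a),\qquad y(s):=\Flow(z(s),s). \]
Writing $\partial_1\Flow$ for the Jacobian of $\Flow$ in its first argument, the chain rule gives
\[ \dot y(s)-f(y(s))=\dot\chi(s)\,\partial_1\Flow(z(s),s)\,(b-a). \]
For every $s$, this has norm at most $2rC$, where $C$ is the maximum of $|\dot\chi(s)|\,\|\partial_1\Flow(w,s)\|$ over $s\in[0,t]$ and $\|w-p\|\leq 1$. Fix $r$ such that $2rC\leq\varepsilon$. Then $y$ is an $\varepsilon$-solution.

Now choose $a\in D\cap V$, with $x$ and $T$ as in~\eqref{eq:V}, and let $b\in D$ be arbitrary. Follow $x$ until time $T$, and continue with $y$. Since $x(T+s)=y(s)$ for $s\in[0,t/2]$, the resulting curve is differentiable, and so it is an $\varepsilon$-solution starting in $I$. For all $s\geq 0$, its value at time $T+t+s$ is $\Flow(\Flow(b,t),s)$. Hence $\Flow(b,t)\in V$. So $V$ contains $R^t(D)$, which is an open neighborhood of $\Flow(p,t)$.
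\end{proof}

The idea of the remaining proof is to pull $V$ and $W$ apart by moving $V$ forward and $W$ backward in time. This opens a gap that every solution crosses within two time units. All zeros of the certificate will lie in this gap. Adding the initial and the unsafe states to the respective sides, we define
\[ P:=\Closure{I}\cup R^{1}(\Closure{V}),\qquad Q:=\Closure{U}\cup R^{-1}(\Closure{W}). \]

\begin{lemma}
\label{lem:disjoint}
The sets $R^{[0,2]}(P)$ and $R^{[-2,0]}(Q)$ are closed and disjoint.
\end{lemma}

\begin{proof}
They are closed by Lemma~\ref{lem:closed}. Since $I\subseteq V$ and $U\subseteq W$, a common point can be written as $\Flow(p,s)=\Flow(q,-t)$ with $p\in\Closure{V}$, $q\in\Closure{W}$, and $s,t\geq 0$, where
\begin{itemize}
\item $p\in\Closure{I}$ or $s\geq 1$, and
\item $q\in\Closure{U}$ or $t\geq 1$.
\end{itemize}
Then $\Flow(p,s+t)=q\notin\Interior{V}$, so Lemma~\ref{lem:inward} forces $s=t=0$. But this means that $p=q\in\Closure{I}\cap\Closure{U}$, and that set is empty.
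\end{proof}

By Property~\ref{prop:bump}, there is a smooth $g:\R^n\to[-1,1]$ that equals $1$ on $R^{[0,2]}(P)$ and $-1$ on $R^{[-2,0]}(Q)$. We define
\[ \beta(x):=\int_{-2}^{2} g(\Flow(x,t))\,dt. \]
This function is smooth by Property~\ref{prop:flow}.

\begin{lemma}
\label{lem:barrier}
We have $\beta>0$ on $P$, $\beta<0$ on $Q$, and $L_f\beta=2$ outside of $P\cup Q$.
\end{lemma}

\begin{proof}
For $x\in P$, the integrand equals $1$ on $[0,2]$. On $[-2,0]$ it is continuous, at least $-1$, and equal to $1$ at $t=0$. Hence $\beta(x)>0$. Symmetrically, $\beta(x)<0$ for $x\in Q$.

Differentiating $\beta(\Flow(x,h))=\int_{h-2}^{h+2}g(\Flow(x,t))\,dt$ at $h=0$ gives
\begin{equation}
\label{eq:lie}
L_f\beta(x)=g(\Flow(x,2))-g(\Flow(x,-2)).
\end{equation}
If $x\notin Q$, then $\Flow(x,1)\in V$, and so $\Flow(x,2)\in P$. If $x\notin P$, then $\Flow(x,-1)\in W$, and so $\Flow(x,-2)\in Q$. Therefore $L_f\beta(x)=1-(-1)=2$ for $x\notin P\cup Q$.
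\end{proof}

Since $I\subseteq P$, $U\subseteq Q$, and all zeros of $\beta$ lie outside of $P\cup Q$, the function $\beta$ is a barrier certificate. This proves Theorem~\ref{thm:main}.

We note that, in addition, $L_f\beta\geq 0$ on all of $\R^n$. Indeed, in~\eqref{eq:lie} we have $g(\Flow(x,2))=1$ for $x\in V$, and $g(\Flow(x,-2))=-1$ for $x\in W$. So, up to the sign convention, the same function also satisfies the convex barrier conditions of Prajna and Rantzer~\cite{Prajna:07}.

\section{Converse Theorem without Completeness}
\label{sec:incomplete}

The previous section used the flow in both directions of time. When the safe set is bounded, a cut-off reduces the general case to that situation. We now use this to prove Theorem~\ref{thm:incomplete}:

\begin{proof}
Assume~(a). Let $D$ be an open ball that contains $\R^n\setminus U$, and hence $I$. Let $\kappa$ be a smooth function with compact support that equals $1$ on $\Closure{D}$. The vector field $\kappa f$ is bounded and therefore complete.

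Consider an $\varepsilon$-solution of $\kappa f$ that starts in $I$. As long as it stays in $\Closure{D}$, its initial segments are finite $\varepsilon$-solutions of $f$, and so they avoid $U$. The boundary of $D$ is contained in $U$, so the curve stays in $D$ and avoids $U$ forever. Hence $(\kappa f,I,U)$ is robustly safe, and Theorem~\ref{thm:main} provides a smooth barrier certificate for it. The zeros of this certificate lie outside of $U$, where $\kappa f=f$. So it is also a barrier certificate of $(f,I,U)$.

To see that (b) implies~(a), it suffices to extend any finite $\varepsilon$-solution $x:[0,T]\to\R^n$ to an $\varepsilon$-solution. Let $u:=\dot x(T)-f(x(T))$, let $M$ be the maximum of $\|f\|$ on the closed unit ball around $x(T)$, and let $\delta:=1/(M+\varepsilon)$. For $t\geq T$, continue $x$ by the solution of
\[ \dot x=f(x)+\max\{0,\,1-(t-T)/\delta\}\,u. \]
Until time $T+\delta$ this solution stays in that ball, since its speed there is at most $M+\varepsilon$. Afterwards it solves $\dot x=f(x)$, and so it exists forever by forward completeness. The one-sided derivatives at $T$ agree and $\|u\|\leq\varepsilon$, so the result is an $\varepsilon$-solution.
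\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a robustly safe problem with a smooth complete vector field, and with initial and unsafe sets whose closures are disjoint, we obtained a barrier certificate by integrating a bump function along the flow. For bounded safe sets, a cut-off carries this over to incomplete vector fields under the conditions of Theorem~\ref{thm:incomplete}.

The certificate inherits its regularity from the flow. So the argument does not replace the results for Lipschitz vector fields~\cite{Liu:22} and differential inclusions~\cite{Maghenem:22}, or the related smoothing theory for trapping domains of cone fields~\cite{Bernard:18}. It would be interesting to have an equally direct formula in those settings.

\begin{thebibliography}{99}

\bibitem{Bernard:18}
P.~Bernard and S.~Suhr.
Lyapounov functions of closed cone fields: from Conley theory to time functions.
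\emph{Communications in Mathematical Physics}, 359, 2018. arXiv:1512.08410.

\bibitem{Conley:78}
C.~Conley.
\emph{Isolated Invariant Sets and the Morse Index}.
CBMS Regional Conference Series in Mathematics 38. American Mathematical Society, 1978.

\bibitem{Farber:02}
M.~Farber, T.~Kappeler, J.~Latschev, and E.~Zehnder.
Lyapunov 1-forms for flows.
arXiv:math/0210473, 2002.

\bibitem{Lee:12}
J.~M. Lee.
\emph{Introduction to Smooth Manifolds}.
Springer, second edition, 2012.

\bibitem{Liu:22}
J.~Liu.
Converse barrier functions via Lyapunov functions.
\emph{IEEE Transactions on Automatic Control}, 67(1), 2022. Numbering as in arXiv:2007.11086.

\bibitem{Maghenem:22}
M.~Maghenem and M.~Ghanbarpour.
A converse robust-safety theorem for differential inclusions.
arXiv:2208.11364, 2022.

\bibitem{Prajna:04}
S.~Prajna and A.~Jadbabaie.
Safety verification of hybrid systems using barrier certificates.
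In \emph{Hybrid Systems: Computation and Control}, LNCS 2993. Springer, 2004.

\bibitem{Prajna:07}
S.~Prajna and A.~Rantzer.
Convex programs for temporal verification of nonlinear dynamical systems.
\emph{SIAM Journal on Control and Optimization}, 46(3), 2007.

\bibitem{Ratschan:18}
S.~Ratschan.
Converse theorems for safety and barrier certificates.
\emph{IEEE Transactions on Automatic Control}, 63(8), 2018. arXiv:1701.03948.

\bibitem{Taly:09}
A.~Taly and A.~Tiwari.
Deductive verification of continuous dynamical systems.
In \emph{Foundations of Software Technology and Theoretical Computer Science}, 2009.

\bibitem{Whitney:33}
H.~Whitney.
Regular families of curves.
\emph{Annals of Mathematics}, 34(2), 1933.

\bibitem{Wilson:69}
F.~W. Wilson.
Smoothing derivatives of functions and applications.
\emph{Transactions of the American Mathematical Society}, 139, 1969.

\bibitem{Wisniewski:16}
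R.~Wisniewski and C.~Sloth.
Converse barrier certificate theorems.
\emph{IEEE Transactions on Automatic Control}, 61(5), 2016.

\end{thebibliography}

\end{document}
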